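# Functional approximation by perceptrons: a proof by integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let ψ be a smooth activation function with ψ^(k)(0) ≠ 0 for every k ≥ 0. We give a short, self-contained proof that 1-hidden layer perceptrons, with no bias and with arbitrarily small positive hidden weights, are dense in Cⁿ(K) for every compact set K of ℝᵈ. The monomials are obtained by integrating a constant in the input variables. The density proof uses no Taylor expansion, determinant, differentiation in the weights or duality. The known bound on the number of hidden units needed for a polynomial is recovered as a consequence.

## 1. Introduction

In 1995, Attali and Pagès [1] proved the density theorem stated above (Theorem 2, both there and here). Their aim was an elementary alternative to Hornik's argument [2], which relies on the Riesz representation theorem. They expand ψ, solve a Vandermonde system and estimate its solution as the weights tend to 0. The multivariate computation is left to a preprint.

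The simplest earlier proof we know obtains the monomials by differentiating $\psi(\alpha\cdot x)$ with respect to the weight α. It is found in Leshno, Lin, Pinkus and Schocken [3] and in Mhaskar [4]; see also [5], and [6] for a recent elementary account. For the present theorem it needs two facts in the $C^n$ norm: a hidden unit depends continuously on α, and its difference quotients in α converge.

We need only the first fact. An antiderivative of a ψ′-perceptron is a ψ-perceptron, and integration preserves convergence. So it is enough to approximate the constants. The antiderivative formula is well known (see [7], where it serves to compute integrals), but we have not found it used in this way to prove density. As in the earlier proofs, the last step is Weierstrass's theorem, for which we include Landau's classical argument [8].

Section 2 shows the idea on the line. **Section 3 is the complete proof in every dimension** and does not use Section 2.

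**Notations:**

- We fix $\eta>0$, a compact set $K\subset\mathbb R^d$, and a cube $Q=[-R,R]^d\supset K$ with $R\ge1$. We use multi-indices $\beta,\gamma\in\mathbb N^d$, where $\mathbb N=\{0,1,\dots\}$, and write $(e_i)$ for the canonical basis.
- $\|f\|_{n,K}:=\max_{|\gamma|\le n}\sup_K|\partial^\gamma f|$.
- $C^n(K)$ is the space of real functions of class $C^n$ on a neighbourhood of $K$, with this seminorm. After multiplication by a smooth cutoff equal to 1 near $K$, such a function is $C^n$ on $\mathbb R^d$ with compact support. For $n=0$ this covers every continuous function on $K$, by Tietze's extension theorem.

**Definition:** A *ψ-perceptron with m units* is a function
$$x\mapsto\sum_{j=1}^m\lambda_j\,\psi(c_j\cdot x),\qquad \lambda_j\in\mathbb R,\quad c_j\in\,]0,\eta[^d .$$
For $\psi\in C^\infty(\mathbb R)$, let $V_n(\psi)$ be the closure of the ψ-perceptrons in $C^n(\mathbb R^d)$ for the seminorm $\|\cdot\|_{n,Q}$. It is a vector space. We call ψ *admissible* if $\psi\in C^\infty(\mathbb R)$ and $\psi^{(k)}(0)\ne0$ for all $k\in\mathbb N$. In that case ψ′ is admissible too.

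## 2. Approximation in one variable

**Proposition 1:** *Let $d=1$, $n\in\mathbb N$ and $\psi\in C^\infty(\mathbb R)$ with $\psi(0)\neq0$. Then $V_n(\psi)$ contains the constants. Moreover, if $f'\in V_n(\psi')$, then $f\in V_{n+1}(\psi)$.*

**Proof:** As $\alpha\to0^+$, we have $\psi(\alpha x)\to\psi(0)$ and $\alpha^k\psi^{(k)}(\alpha x)\to0$ for $k\ge1$, uniformly on $Q$. This gives the constants, for every $n$. Now suppose that $\|f'-\sum_j\lambda_j\psi'(c_jx)\|_{n,Q}\le\varepsilon$. Then
$$G(x):=f(0)+\sum_j\frac{\lambda_j}{c_j}\bigl(\psi(c_jx)-\psi(0)\bigr)$$
belongs to $V_{n+1}(\psi)$, and integration from 0 gives $\|f-G\|_{n+1,Q}\le R\varepsilon$. □

**Theorem 1:** *If $d=1$ and ψ is admissible, the ψ-perceptrons are dense in $C^n(K)$ for every $n\in\mathbb N$.*

**Proof:** We treat all admissible ψ at once. Since $V_1(\psi)\subset V_0(\psi)$, Proposition 1 and induction on the degree put every polynomial in $V_0(\psi)$. Polynomials are uniformly dense in $C(Q)$, so $V_0(\psi)=C^0(\mathbb R)$. Proposition 1 and induction on $n$ then give $V_n(\psi)=C^n(\mathbb R)$. □

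## 3. Approximation in several variables

In $\mathbb R^d$ the constant of integration depends on the remaining variables. This causes no difficulty, because it is again a hidden unit, with one weight set to 0.

**Proposition 2:** *Let $n\in\mathbb N$, $\beta\in\mathbb N^d$ and $\psi\in C^\infty(\mathbb R)$. If $\psi^{(|\beta|)}(0)\ne0$, then $x^\beta\in V_n(\psi)$.*

**Proof:** 1) *Zero weights.* For any smooth ψ, each derivative $\partial_x^\gamma[\psi(\alpha\cdot x)]=\alpha^\gamma\psi^{(|\gamma|)}(\alpha\cdot x)$ is uniformly continuous in $(\alpha,x)\in[0,\eta]^d\times Q$. Hence $\psi(\alpha\cdot x)\in V_n(\psi)$ for every α in the *closed* box $[0,\eta]^d$. Taking $\alpha=0$ settles the case $\beta=0$.

2) *Integration.* For $g\in C^n(\mathbb R^d)$, set
$$J_ig(x):=\int_0^{x_i}g(x_1,\dots,x_{i-1},t,x_{i+1},\dots,x_d)\,dt .$$
For $|\gamma|\le n$, the derivative $\partial^\gamma J_ig$ equals $\partial^{\gamma-e_i}g$ if $\gamma_i\ge1$, and $J_i\partial^\gamma g$ otherwise. So $\|J_ig\|_{n,Q}\le R\,\|g\|_{n,Q}$. For $\alpha\in\,]0,\eta[^d$,
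$$J_i\bigl[\psi'(\alpha\cdot x)\bigr]=\frac{\psi(\alpha\cdot x)-\psi\bigl((\alpha-\alpha_ie_i)\cdot x\bigr)}{\alpha_i},\tag{1}$$
which lies in $V_n(\psi)$ by 1). Being linear and continuous, $J_i$ therefore maps $V_n(\psi')$ into $V_n(\psi)$.

3) *Induction on $|\beta|$, for all ψ at once.* If $\beta_i\ge1$, the induction hypothesis for ψ′ gives $x^{\beta-e_i}\in V_n(\psi')$. Hence $x^\beta=\beta_i\,J_i[x^{\beta-e_i}]\in V_n(\psi)$. □

**Theorem 2:** *Let $\psi\in C^\infty(\mathbb R)$ satisfy $\psi^{(k)}(0)\ne0$ for all $k\in\mathbb N$. Then, for all $d\ge1$, $\eta>0$, $n\in\mathbb N$ and all compact sets $K\subset\mathbb R^d$,*
$$\operatorname{span}\{x\mapsto\psi(\alpha\cdot x):\ \alpha\in\,]0,\eta[^d\}\quad\text{is dense in }C^n(K).$$

**Proof:** By Proposition 2, $V_n(\psi)$ contains every polynomial. It remains to approximate a compactly supported $f\in C^n(\mathbb R^d)$ by polynomials in $\|\cdot\|_{n,K}$. This classical fact is quoted in [1]; we prove it with Landau's kernel.

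Choose $r>0$ such that $|x-y|<r$ for all $x$ in a neighbourhood of $K$ and all $y\in\operatorname{supp}f$. For $m\ge1$, let $k_m(y):=b_m\max(r^2-|y|^2,0)^m$, with $b_m$ such that $\int k_m=1$. On that neighbourhood,
$$(f*k_m)(x)=b_m\int f(y)\,(r^2-|x-y|^2)^m\,dy$$
is a polynomial in $x$. For $0<\delta<r$, comparison with the mass of the ball $|y|\le\delta/2$ gives
$$\int_{|y|>\delta}k_m\le\Bigl(\frac{2r}{\delta}\Bigr)^d\Bigl(\frac{r^2-\delta^2}{r^2-\delta^2/4}\Bigr)^m\xrightarrow[m\to\infty]{}0 .$$
Let $|\gamma|\le n$ and $g:=\partial^\gamma f$. Then $\partial^\gamma(f*k_m)=g*k_m$, and
$$\sup|g*k_m-g|\le\sup_{|u-v|\le\delta}|g(u)-g(v)|+2\sup|g|\int_{|y|>\delta}k_m .$$
Let $m\to\infty$ and then $\delta\to0$. Since $g$ is uniformly continuous, we get $\|f*k_m-f\|_{n,K}\to0$. □

**Remarks:**

- The weights need not fill an open set. Let $A\subset\,]0,\eta[$ have infimum 0, for instance a geometric sequence. The same proof works with weights in $A^d$: step 1) then reaches $(A\cup\{0\})^d$, which is all that step 2) uses.
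- The case $n=0$ gives density in $L^q(\mu)$ for every finite Borel measure μ on $K$ and $1\le q<\infty$, since $C(K)$ is dense there.

## 4. Size of the hidden layer

In [1], density is deduced from an approximation of polynomials by a prescribed number of units. That statement [1, Proposition 2] follows in turn from ours, with the rescaling used in [1] and without a determinant. Taylor's formula enters only here. Put $N:=\binom{p+d}{d}$, the dimension of the space $\Pi_p$ of polynomials of degree at most $p$ on $\mathbb R^d$.

**Proposition 3:** *Let $0\le p\le n$ and $\psi\in C^n(\mathbb R)$, with $\psi^{(k)}(0)\ne0$ for $0\le k\le p$. There are $c_1,\dots,c_N\in\,]0,\eta[^d$ with the following property. For each $P\in\Pi_p$ there are univariate polynomials $q_1,\dots,q_N$ of degree at most $p$ such that, for every compact set $K$,*
$$\Bigl\|\sum_{j=1}^Nq_j(1/h)\,\psi(h\,c_j\cdot x)-P\Bigr\|_{n,K}\longrightarrow0\qquad\text{as }h\to0 .$$

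**Proof:** Let τ be the Taylor polynomial of order $p$ of ψ at 0. By Proposition 2 applied to τ, the functions $\tau(\alpha\cdot x)$, $\alpha\in\,]0,\eta[^d$, span a dense subspace of $\Pi_p$. As $\Pi_p$ is finite-dimensional, they span all of it. Extract a basis $\tau(c_j\cdot x)$, $1\le j\le N$.

The Taylor polynomial of order $p$ of $\psi(c_j\cdot x)$ at 0 is $\tau(c_j\cdot x)$. So for each $|\beta|\le p$, some linear combination $g_\beta$ of the $\psi(c_j\cdot x)$ equals $x^\beta+\rho$, where all derivatives of ρ of order at most $p$ vanish at 0. For $|\gamma|\le n$,
$$\partial^\gamma\bigl[h^{-|\beta|}g_\beta(hx)-x^\beta\bigr]=h^{|\gamma|-|\beta|}\,(\partial^\gamma\rho)(hx).$$
If $|\gamma|\le p$, the right side is $o(|h|^{p-|\beta|})$ uniformly on $K$, by the Taylor–Young formula. If $|\gamma|>p$, it is $O(|h|)$. In both cases it tends to 0.

For $P=\sum_\beta a_\beta x^\beta$, the function $\sum_\beta a_\beta h^{-|\beta|}g_\beta(hx)$ therefore has the required form and limit. □

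**Theorem 3:** *Let ψ be admissible, $n,p\in\mathbb N$ and $f\in C^n(K)$. With φ ranging over the ψ-perceptrons with $\binom{p+d}{d}$ units,*
$$\inf_\phi\|f-\phi\|_{n,K}\le\inf_{P\in\Pi_p}\|f-P\|_{n,K}.$$

**Proof:** Apply Proposition 3 to each $P\in\Pi_p$, with $\max(n,p)$ in place of $n$. For $0<h\le1$, the weights $hc_j$ stay in $]0,\eta[^d$. □

**Remark:** The rates in [1, Section 4] come from combining this inequality with estimates for polynomial approximation. Those estimates do not involve perceptrons, and we do not reprove them.

## 5. Conclusion

The theorem is that of Attali and Pagès, and the polynomial approximation step is classical. Our contribution is the proof of Proposition 2, which contains everything in the density theorem that concerns perceptrons.

Differentiation in the weights is also short to state, but it rests on a limit of the form 0/0, to be justified uniformly in $x$ and for every $x$-derivative. Here that step is replaced by the exact identity (1) and the trivial bound on an integral. The only limit to be checked in Proposition 2 is that of a single hidden unit when some of its weights tend to 0.
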